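# SHORT PROOFS OF THE BICKEL–LEHMANN EFFICIENCY THEOREMS FOR MEASURES OF DISPERSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For symmetric distributions with known center, Bickel and Lehmann showed that a trimmed standard deviation can be arbitrarily inefficient relative to the untrimmed one, even in Tukey models, while the efficiency of a $p$th to a $q$th power deviation, $1\le p<q$, has sharp positive lower bounds. Both results are given shorter proofs, at full strength. The first follows from the convergence of a Winsorized observation to a zero–one variable, and needs no tail estimate. The second follows from one identity, in which zero–one variables are the extreme case. A separate argument shows that the efficiency also has infimum zero over the Tukey models for any scale equivariant measure that has an influence function, in a sense made precise below, and stays bounded under a fixed proportion of contamination.

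Key words and phrases. Dispersion, asymptotic efficiency, Tukey model, trimmed standard deviation, $p$th power deviation, Winsorizing.

## 1. Standardized variances

Let $X$ have a distribution $F$ symmetric about a known point, taken to be $0$. A measure of dispersion $\tau(F)$ is estimated by its value $\hat\tau$ at the empirical distribution of $n$ independent observations. If $\sqrt n(\hat\tau/\tau-1)$ tends in law to $N(0,S)$, we call $S$ the *standardized variance*. The *efficiency* of $\tau$ relative to a measure with standardized variance $S'$ is $S'/S$. If $\hat\tau^{\gamma}$ has asymptotic variance $v^2$, the delta method gives

$$S=\frac{v^2}{\gamma^2\tau^{2\gamma}}. \tag{1.1}$$

By the central limit theorem, the $p$th power deviation $(E|X|^p)^{1/p}$ therefore has standardized variance

$$S_p(X)=\frac{R_p(X)-1}{p^2},\qquad\text{where}\quad R_p(X)=\frac{E|X|^{2p}}{(E|X|^p)^2}\ge 1, \tag{1.2}$$

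provided $0<E|X|^{2p}<\infty$. The case $p=2$ is the standard deviation (SD).

In the Tukey model

$$F_{\varepsilon,\lambda}(x)=(1-\varepsilon)\Phi(x)+\varepsilon\Phi(x/\lambda),\qquad 0<\varepsilon\le1,\quad \lambda\ge1, \tag{1.3}$$

we have $EX^4=3(1-\varepsilon+\varepsilon\lambda^4)\le3\lambda^2EX^2$ and $EX^2\ge\varepsilon\lambda^2$. Hence

$$S_2(X)\le\frac{3}{4\varepsilon}\qquad\text{for all }\lambda\ge 1. \tag{1.4}$$

This is the setting of Bickel and Lehmann (1976), cited below as BL with the numbering of their technical report. Their main result has a negative half (Theorem 2, generalized in Theorem 3) and a positive half (Theorem 4). We prove these in Sections 2 and 3 respectively, without assuming any lemma of BL. The closest earlier proofs are the original ones, and we know of no others. Later work, such as Gerstenberger and Vogel (2015), evaluates related efficiencies in particular models. The remarks after the proofs say what has been kept from BL and what has been removed. Section 4 is a supplement on which nothing else depends.

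## 2. Trimmed standard deviations

Fix $0<\beta<1$ and let $X$ have the distribution $F_{\beta,\lambda}$. The distribution function $G$ of $X^2$ has a positive continuous density on $(0,\infty)$. Put

$$u=G^{-1}(1-\beta),\qquad V=\min(X^2/u,\,1),$$

so that $P(V=1)=\beta$. The $\beta$-trimmed SD is given by

$$\tau^2=\frac{E(X^2;\,X^2<u)}{1-\beta}=\frac{u\,(EV-\beta)}{1-\beta}.$$

The estimator $\hat\tau^2$ is a trimmed mean of the squared observations. Since $G$ is continuous and the quantile $u$ is unique, its asymptotic variance is that of the Winsorized variable $uV$, divided by $(1-\beta)^2$. This classical formula (Stigler (1973); see also Remark 2) is the starting point of BL as well. By (1.1),

$$S=\frac{\operatorname{Var}V}{4\,(EV-\beta)^2}. \tag{2.1}$$

**Theorem 1** (BL, Theorem 2). *At $F_{\beta,\lambda}$, the efficiency of the $\beta$-trimmed SD relative to the SD tends to $0$ as $\lambda\to\infty$.*

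All that is needed is the limit law of $V$.

**Lemma 1.** *For each $0<x<1$,*

$$H(x):=P(V\le x)=G(ux)\to1-\beta\qquad\text{as }\lambda\to\infty.$$

*Proof.* Let $Z$ be standard normal. For each fixed $y>0$ we have $G(y)\to(1-\beta)P(Z^2\le y)<1-\beta$, so $u\to\infty$. Therefore

$$1-\beta\ \ge\ G(ux)\ \ge\ (1-\beta)P(Z^2\le ux)\ \to\ 1-\beta.\qquad\square$$

*Proof of Theorem 1.* By the lemma, $V$ tends in law to a zero–one variable with mean $\beta$. Since $0\le V\le1$, it follows that $EV\to\beta$ and $\operatorname{Var}V\to\beta(1-\beta)>0$. Thus (2.1) tends to infinity, while $S_2$ stays bounded by (1.4). $\square$

**Remark 1.** The choice $\varepsilon=\beta$, the boundedness of $S_2$ and the fact that $u\to\infty$ all appear in BL. Their proof goes on to show that $\sqrt u/\lambda\to0$, expands the normal tail to obtain $u\sim2\log\lambda$, and uses this rate to estimate truncated moments. These steps are avoided here because $u$ cancels in (2.1). Normality also plays no part. The argument applies to any symmetric $Z$ with a positive continuous density and finite fourth moment, with $R_2(Z)$ in place of $3$ in (1.4).

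**Remark 2.** For completeness, here is a derivation of the classical variance formula. Let $\hat G$ and $\hat u$ be the sample versions of $G$ and $u$. Then $(1-\beta)\hat\tau^2=\int_0^{\hat u}[1-\beta-\hat G(y)]\,dy$. Replacing $\hat u$ by $u$ changes the integral by at most $|\hat u-u|\,|\hat G(u)-G(u)|=o_P(n^{-1/2})$. It turns the integral into the sample mean of $u(V-\beta)$, to which the central limit theorem applies.

The same lemma handles general weights. Let $\Lambda$ be a distribution function with a density $w$ vanishing outside $[\alpha,1-\beta]$, where $0<\alpha<1-\beta$, and let

$$\tau^2=\int_0^1G^{-1}(t)\,w(t)\,dt. \tag{2.2}$$

A constant weight gives the doubly trimmed SD. The asymptotic variance of $\hat\tau^2$ is the usual one for a linear function of order statistics,

$$v^2=\iint(s\wedge t-st)\,w(s)w(t)\,dG^{-1}(s)\,dG^{-1}(t). \tag{2.3}$$

This formula does not require $w$ to be bounded. Indeed, since $G'$ is positive and continuous, $\sqrt n(\hat G^{-1}-G^{-1})$ converges in law, in the uniform norm on $[\alpha,1-\beta]$, to a Brownian bridge divided by $G'(G^{-1})$ (van der Vaart (1998), Corollary 21.5). Integration against $w$ is continuous in that norm.

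**Theorem 2** (BL, Theorem 3). *Suppose that $w\ge c>0$ on $(\alpha,1-\beta)$. Then at $F_{\beta,\lambda}$ the efficiency of (2.2) relative to the SD tends to $0$ as $\lambda\to\infty$.*

*Proof.* If $T$ has distribution $\Lambda$, then $G^{-1}(T)/u$ lies in $[0,1]$ and exceeds $x$ exactly when $T>H(x)$. Since $\Lambda$ is continuous and $\Lambda(1-\beta)=1$, Lemma 1 and bounded convergence give

$$\frac{\tau^2}{u}=\int_0^1[1-\Lambda(H(x))]\,dx\to0.$$

Substituting $s=H(x)$ and $t=H(y)$ in (2.3), we get

$$\frac{v^2}{u^2}=\int_0^1\!\!\int_0^1[H(x\wedge y)-H(x)H(y)]\,w(H(x))\,w(H(y))\,dx\,dy.$$

The integrand is nonnegative, and for each $0<x<1$ we eventually have $\alpha<H(x)<1-\beta$. Lemma 1 and Fatou's lemma therefore give $\liminf v^2/u^2\ge c^2\beta(1-\beta)$. Hence $S=v^2/(4\tau^4)\to\infty$, and (1.4) finishes the proof. $\square$

**Remark 3.** BL obtain this theorem by comparing $w$ with a constant weight, using a variance inequality from their paper on location. That comparison also needs an upper bound on $w$, which the statement does not assume. The proof above covers the statement as given.

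## 3. Sharp bounds for power deviations

Among distributions symmetric about $0$, let $\mathcal J_0$ be the class of all, $\mathcal J_1$ that of the unimodal ones, and $\mathcal J_2$ that of the normal scale mixtures. The efficiency of the $p$th relative to the $q$th power deviation is

$$e(F;p,q)=S_q(X)/S_p(X).$$

Infima are taken over the distributions for which it is defined, namely those with $E|X|^{2q}<\infty$ and $|X|$ not constant.

**Theorem 3** (BL, Theorem 4, where $p\ge1$). *For $0<p<q$,*

$$\inf_{\mathcal J_i}e(F;p,q)=\frac{p^2}{q^2}\times
\begin{cases}
1, & i=0,\\[4pt]
\dfrac{2p+1}{2q+1}\left(\dfrac{q+1}{p+1}\right)^2, & i=1,\\[12pt]
\dfrac{\Gamma(q+\frac12)\,\Gamma^2(\frac{p+1}2)}{\Gamma^2(\frac{q+1}2)\,\Gamma(p+\frac12)}, & i=2.
\end{cases} \tag{3.1}$$

For the mean deviation against the SD, the three values are $1/4$, $27/80$ and $3/(2\pi)$.

Following BL, we write $\mathcal J_i$ as the class of laws of products $X=ZW$, where $W\ge0$ is arbitrary and independent of $Z$. For $i=0,1,2$ respectively, $Z$ is a random sign, uniform on $(-1,1)$, or standard normal. Only the case $i=1$, which is Khintchine's theorem, needs comment. Choose a point uniformly under the graph of a symmetric unimodal density. Given its height, its abscissa is uniform on an interval $(-W,W)$. An atom at $0$ corresponds to $W=0$. Conversely, every mixture of these uniform laws is symmetric and unimodal.

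In the three cases, $E|Z|^r$ equals $1$, $1/(r+1)$ and $2^{r/2}\Gamma(\frac{r+1}2)/\sqrt\pi$. Thus (3.1) is the single assertion

$$\inf_W\frac{S_q(ZW)}{S_p(ZW)}=\frac{p^2R_q(Z)}{q^2R_p(Z)}. \tag{3.2}$$

**Lemma 2.** *If $0<p<q$ and $0<E|Y|^{2q}<\infty$, then $R_p(Y)\le R_q(Y)$.*

*Proof.* We may take $Y\ge0$ and rescale it so that $EY^p=EY^q$. The two factors below are both nonnegative when $Y\ge1$ and both nonpositive when $Y\le1$. Hence

$$0\le E\big[(Y^q-Y^p)(Y^q+Y^p-2)\big]=EY^{2q}-EY^{2p}.\qquad\square$$

*Proof of Theorem 3.* By independence, $R_p(ZW)=R_p(Z)R_p(W)$, so (1.2) becomes

$$\frac{p^2S_p(ZW)}{R_p(Z)}=R_p(W)-\frac1{R_p(Z)}. \tag{3.3}$$

By Lemma 2, the right side does not decrease when $p$ is replaced by $q$. This is the lower bound in (3.2).

If $W$ is a zero–one variable with mean $\varepsilon$, then $R_p(W)=R_q(W)=1/\varepsilon$. The right side of (3.3) then lies between $1/\varepsilon-1$ and $1/\varepsilon$ for both exponents. The ratio of its two values tends to $1$ as $\varepsilon\to0$, so the bound is sharp. $\square$

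**Remark 4.** The infima do not change if atoms at $0$ are forbidden. Replace the value $0$ of $W$ by $\delta>0$, and note that all the moments involved are continuous as $\delta\downarrow0$. For $i=2$ the resulting laws are rescaled Tukey models.

**Remark 5.** The inequality in Lemma 2 is Lemma 4 of BL, who deduce it from the logarithmic convexity of moments. Matching means and then using a single sign change is a familiar device from the theory of star-shaped orderings; compare Marshall, Olkin and Proschan (1967). BL next treat $i=0$ separately, minimize a quotient in two stages for $i=1,2$, and prove sharpness by an iterated limit of two-point laws. Identity (3.3) replaces the case distinction and the minimization. It also gives sharpness directly, because zero–one variables yield equality in Lemma 2.

## 4. Other robust measures

BL suggest that robustness may rule out any positive lower bound on the efficiency relative to the SD. We prove this under a differentiability assumption.

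Let $Z$ be standard normal. Let $\tau$ be positive and finite on the Tukey models, with $\tau(aX)=a\tau(X)$ for $a>0$. For fixed $\lambda$, write $L(\varepsilon)=\log\tau(F_{\varepsilon,\lambda})$. We make two assumptions.

(a) For each $\lambda\ge 1$, $L$ is continuous on $(0,1]$ and differentiable on $(0,1)$. At each $F_{\varepsilon,\lambda}$ with $0<\varepsilon<1$ there is a square integrable function $\psi$ such that

$$S=\operatorname{Var}\psi(X),\qquad L'(\varepsilon)=E\psi(\lambda Z)-E\psi(Z). \tag{4.1}$$

(b) For some $0<\beta<1$, $\sup_{\lambda\ge 1}\tau(F_{\beta,\lambda})<\infty$.

The relations (4.1) are the two standard properties of an influence function of $\log\tau$. Assumption (b) holds whenever $\tau$ is weakly continuous at $\Phi$, because $\sup_x|F_{\beta,\lambda}(x)-\Phi(x)|\le\beta$ for every $\lambda$.

**Theorem 4.** *Under (a) and (b), the efficiency $e$ of $\tau$ relative to the SD satisfies*

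$$\inf_{\beta<\varepsilon<1}e(F_{\varepsilon,\lambda})=O\big((\log\lambda)^{-2}\big)\qquad\text{as }\lambda\to\infty.$$

*Proof.* The variance of $\psi(X)$ is at least its variance between the two components of (1.3). By (4.1),

$$S\ge\varepsilon(1-\varepsilon)L'(\varepsilon)^2. \tag{4.2}$$

With $\varepsilon=\sin^2\theta$, $0<\theta<\pi/2$, this reads $|dL/d\theta|\le2\sqrt S$. Equivariance and (b) give $L(1)-L(\beta)\ge\log\lambda-C$, with $C$ independent of $\lambda$. By the mean value theorem, $\pi\sqrt S\ge\log\lambda-C$ at some $\varepsilon\in(\beta,1)$. At that point $S_2\le3/(4\beta)$ by (1.4), and the result follows. $\square$

**Remark 6.** Inequality (4.2) is the Cramér–Rao inequality for a binomial proportion, and the substitution is the classical arcsine transformation. We have not seen them applied to this question. The argument does not locate the unfavorable $\varepsilon$, so it does not supersede Theorems 1 and 2.
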